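\documentclass[review,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\del}{\nabla}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Proj}{\mathbf{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{Query Lower Bounds for Pseudogradient Methods with an Unknown Polynomial Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many strictly pseudogradient search directions must be observed in order to locate their attractor. The Lyapunov function is an unknown, well-conditioned convex polynomial of degree at most $d$ on the unit ball of $\R^n$. Each direction is chosen by an adversary and has component at least $\gamma$ along the gradient. For each fixed $d\geq2$, all $n\geq3$, $\gamma\leq n^{-C_d}$ and $\varepsilon\leq1/10$, we show that the randomized query complexity of reaching accuracy $\varepsilon$ has order exactly $n^d\log(1/\gamma)+n\log(1/\varepsilon)$. The cost is therefore governed by the number of coefficients of the Lyapunov function, although the attractor has only $n$ coordinates. For quadratic Lyapunov functions, accuracy $1/10$ and $\gamma\geq1/n$, we show that no method improves on the plain projected iteration by more than a constant factor.
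\end{abstract}

\begin{keyword}
iterative numerical methods\sep pseudogradient search directions\sep Lyapunov analysis\sep query complexity\sep lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}
Many numerical methods can be written as
\begin{equation}\label{eq:iter}
y^+=\Proj_{\Xi}[y-\alpha s],\qquad s\in\Psi(y),
\end{equation}
with a gain $\alpha>0$, a multifunction $\Psi(\cdot)$ of search directions, and the projection $\Proj_\Xi$ onto a closed, convex set $\Xi\subset\R^n$. Kvaternik \cite{Kv}, extending the pseudogradient conditions of Polyak \cite{Polyak}, analyzes such methods through the \emph{semiglobal, practical, strict pseudogradient} (SPSP) property. It asks that $\del V(y)^Ts$ be positive away from an attractor, for some surrogate (Lyapunov) function $V(\cdot)$. Under regularity assumptions, it implies semiglobal, practical, asymptotic stability, and it is proposed in \cite{Kv} as a guide to the design of new methods.

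The iteration \eqref{eq:iter} never uses $V(\cdot)$; it is enough that a suitable surrogate exists. This manuscript asks how much faster \emph{any} method can be if it, too, sees only the search directions. We take $\Xi$ to be the unit ball and $V(\cdot)$ to be an unknown, well-conditioned convex polynomial of degree at most $d$. The directions satisfy $\|s\|\leq1$ and $\del V(y)^Ts\geq\gamma\|\del V(y)\|$, and are otherwise chosen by an adversary who may remember earlier queries. We call $\gamma$ the \emph{margin}, and write $N(n,d,\gamma,\varepsilon)$ for the number of queries that a randomized method needs to locate the attractor within $\varepsilon$ (q.v. \S\ref{sec:model}).

We prove three results, each for $n\geq3$. The first is that \eqref{eq:iter} cannot be improved at moderate margins, even for quadratic surrogates:
\begin{equation}\label{eq:res1}
N(n,2,\gamma,\tfrac1{10})=\Theta(\gamma^{-2})\qquad\text{for }1/n\leq\gamma\leq1,
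\end{equation}
and \eqref{eq:iter} attains this order with a preset sequence of gains. At $\gamma=1/n$ this is $\Theta(n^2)$ queries, whereas $O(n\log n)$ suffice if the surrogate is known to be the squared distance to the attractor.

The second, and main, result settles the complexity at polynomially small margins. For each fixed $d\geq2$ there is a number $C_d$ such that
\begin{equation}\label{eq:res2}
N(n,d,\gamma,\varepsilon)=\Theta_d\big(n^d\log\tfrac1\gamma+n\log\tfrac1\varepsilon\big)\qquad\text{for }\gamma\leq n^{-C_d},\ \varepsilon\leq\tfrac1{10}.
\end{equation}
Thus a method pays for all the coefficients of a function that it is never asked to find.

The third result removes the dependence of the constants on $d$, at much smaller margins. With $D=\binom{n+d}{d}$, the complexity is $\Theta(D\log\frac1\gamma+n\log\frac1\varepsilon)$ with absolute constants, provided that $2\leq d\leq n$, $\varepsilon\leq1/10$, and $\log(1/\gamma)\geq Cd^2D\log D$.

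The lower bounds are the substance of these results. Their closest predecessors are those of Nemirovsky and Yudin \cite{NY} for convex minimization, which are of order $n\log(1/\varepsilon)$ at high accuracy. Up to scaling, our directions are gradients with a large relative error. The recent upper and lower bounds for that model in \cite{Vasin,VG} concern rates in terms of the condition number and the error level. We know of no earlier lower bound for our problem that grows with the degree of the surrogate. One of our constructions hides random, nearly orthogonal vectors, a familiar device in oracle complexity (see, e.g., \cite{WS}).

Our upper bound combines known ideas. It applies the center of gravity method \cite{Levin,Newman} in a space of surrogates. Querying a stationary point of the current hypothesis is the idea behind the ``ellipsoid against hope'' \cite{PR} and its extensions to variational inequalities and polynomial deviations \cite{EVI,Phi}. Cutting planes among candidate Lyapunov functions appear in \cite{RS}.

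\paragraph{Notation and Preliminaries}
From now on, $\Xi$ is the closed unit ball of $\R^n$ and $D=\binom{n+d}{d}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $\ell_1$ norm, and $[m]=\{1,\dots,m\}$. Logarithms are natural. For a polynomial map $F$, $|F|_*$ is the sum of the absolute values of all its coefficients. A polynomial $P$ of degree at most $d$ satisfies $\|\del P\|\leq d|P|_*$ and $\|\del^2P\|\leq d^2|P|_*$ on $\Xi$. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ denote positive numbers depending only on $d$; their values may change between statements. The standard facts that we use are stated in the appendix.

\section{Pseudogradient Directions with an Unknown Surrogate}\label{sec:model}

\begin{defn}[Surrogates and search directions]\label{def:class}
For $d\geq2$, let $\cV_{n,d}$ be the set of polynomials $V$ on $\R^n$ of degree at most $d$ such that
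\begin{equation*}
\|\del V(y)-y\|\leq\tfrac12,\qquad\|\del^2V(y)-I\|\leq\tfrac12,\qquad\forall y\in\Xi.
\end{equation*}
For $V\in\cV_{n,d}$ and $\gamma\in(0,1]$, let
\begin{equation*}
\Psi_V(y)=\{s\in\R^n:\ \|s\|\leq1,\ \del V(y)^Ts\geq\gamma\|\del V(y)\|\}.
\end{equation*}
$\diamondsuit$\end{defn}

The map $y\mapsto y-\del V(y)$ is a contraction of $\Xi$ into itself. Hence $\del V$ has a unique zero $x_V$ in $\Xi$, with $\|x_V\|\leq1/2$, and
\begin{equation}\label{eq:grad}
\tfrac12\|y-x_V\|\leq\|\del V(y)\|\leq2,\qquad\forall y\in\Xi.
\end{equation}
In particular, a unit vector $s$ belongs to $\Psi_V(y)$ whenever $\del V(y)^Ts\geq2\gamma$.

\begin{rem}[Relationship to the SPSP property]
By \eqref{eq:grad}, $\del V(y)^Ts\geq\frac\gamma2\|y-x_V\|$ for all $s\in\Psi_V(y)$. Thus $\Psi_V(\cdot)$ is bounded and strictly pseudogradient on $\Xi$ with attractor $\{x_V\}$. This is the strongest of the variants in Definition 2.1 of \cite{Kv}. To obtain a positive definite, radially unbounded surrogate on $\R^n$, as required there, subtract $V(x_V)$ and modify $V(\cdot)$ outside $\Xi$.
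$\diamondsuit$\end{rem}

\begin{defn}[Query complexity]\label{def:N}
An \emph{oracle} for a fixed $V\in\cV_{n,d}$ answers each query $y\in\Xi$ with an element of $\Psi_V(y)$. Its choice may depend on earlier queries and on coin flips. A \emph{method} knows $n,d,\gamma$ and $\varepsilon\in(0,1)$, makes adaptive and possibly randomized queries, and outputs a point. We denote by $N(n,d,\gamma,\varepsilon)$ the least $T$ for which some method with at most $T$ queries outputs a point within $\varepsilon$ of $x_V$ with probability at least $3/4$, for every $V\in\cV_{n,d}$ and every oracle for $V$.
$\diamondsuit$\end{defn}

Clearly $N$ does not decrease when $d$ increases, or when $\gamma$ or $\varepsilon$ decreases.

\begin{rem}[Single-valued directions]
For deterministic methods, the oracle's memory is immaterial. We may assume that no query is repeated. In small disjoint balls around the queries, blend the answers with $\del V/\|\del V\|$. This gives a single-valued field, smooth away from $x_V$ and of margin $\gamma/2$, that reproduces the run. Our lower bounds therefore hold for deterministic methods on such fields. For randomized methods, we prove them only in the setting of Definition \ref{def:N}.
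$\diamondsuit$\end{rem}

\section{Two Methods for Locating the Attractor}\label{sec:upper}
We first record what \eqref{eq:iter} achieves, and then give a method whose cost is logarithmic in the margin.

\begin{example}[The plain iteration]\label{ex:plain}
In \eqref{eq:iter} we have $y^+=y-\alpha s-\mu y^+$ with $\mu\geq0$. If $\mu>0$, then $\|y^+\|=1$, and so $\del V(y^+)^Ty^+>0$. Since $V(\cdot)$ is convex on $\Xi$ and $\|y^+-y\|\leq\alpha$,
\begin{equation*}
V(y^+)-V(y)\leq-\alpha\del V(y^+)^Ts\leq-\alpha\gamma\|\del V(y)\|+\tfrac32\alpha^2.
\end{equation*}
By strong convexity, the gap $G=V(y)-V(x_V)$ satisfies $\frac14\|y-x_V\|^2\leq G\leq\|\del V(y)\|^2$. Hence $G^+\leq G-\alpha\gamma\sqrt G+\frac32\alpha^2$, and the right side is convex in $G$. If $G\leq R^2$ and $\alpha=\gamma R/3$, checking $G=0$ and $G=R^2$ gives $G^+\leq(1-\gamma^2/6)R^2$. Starting from $y=0$ and $R=1$, we obtain
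\begin{equation}\label{eq:plain}
N(n,d,\gamma,\varepsilon)\leq\lceil12\gamma^{-2}\log(2/\varepsilon)\rceil.
\end{equation}
$\diamondsuit$\end{example}

\begin{theorem}[Cutting planes among the surrogates]\label{thm:upper}
For all $n\geq1$, $d\geq2$, $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$, a deterministic method achieves
\begin{equation*}
N(n,d,\gamma,\varepsilon)\leq4D\log(6/\gamma)+4n\log(10n/\varepsilon)+1.
\end{equation*}
\end{theorem}
\begin{proof}
Let $T$ be the integer part of the right side, and let $\varepsilon'=\varepsilon/(2T)$. Since $n\log(2T)\leq T/5+n\log(10n)$ and $-\log(1-1/e)>0.45$,
\begin{equation}\label{eq:Tchoice}
(1-1/e)^T<(\gamma/6)^{D-1}(\varepsilon')^n.
\end{equation}
We work in the $(D-1)$-dimensional space of polynomials of degree at most $d$ modulo constants. Let $\cU$ be the convex body of those $W$ with $\|\del W\|\leq1$ and $\|\del^2W\|\leq1$ on $\Xi$, and put $\cC_0=\frac12\|y\|^2+\frac34\cU$. By the contraction argument above, every member of $\cC_0$ has a stationary point in $\Xi$.

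For $t=0,\dots,T-1$, query the stationary point $y_t$ of the centroid of $\cC_t$, and receive $s_t$. If $s_t=0$, then $y_t=x_V$ and we stop. Otherwise let
\begin{equation*}
\cC_{t+1}=\{W\in\cC_t:\ \del W(y_t)^Ts_t\geq0\}.
\end{equation*}
Each cut passes through the centroid, so $\vol\cC_T\leq(1-1/e)^T\vol\cC_0$ by Lemma \ref{lem:grun}.

Call $V'\in\cV_{n,d}$ \emph{consistent} if $s_t\in\Psi_{V'}(y_t)$ for all $t$. We claim that for every consistent $V'$, some query is at distance less than $\varepsilon'$ from $x'=x_{V'}$. Suppose not, and consider the linear map
\begin{equation*}
(\Lambda W)(y)=W(y)-(1-\varepsilon')\del W(x')^Ty.
\end{equation*}
It fixes every $W$ with $\del W(x')=0$ and multiplies linear functions by $\varepsilon'$, so its determinant is $(\varepsilon')^n$. For $W\in\cU$ we have $\Lambda W\in2\cU$ and, by \eqref{eq:grad},
\begin{equation*}
\|\del(\Lambda W)(y_t)\|\leq\|y_t-x'\|+\varepsilon'\leq4\|\del V'(y_t)\|.
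\end{equation*}
The set $V'+\frac\gamma8\Lambda\cU$ therefore lies in $\cC_0$ and survives every cut. Its volume is $(\gamma/6)^{D-1}(\varepsilon')^n\vol\cC_0$, which contradicts \eqref{eq:Tchoice}.

The consistent surrogates form a convex set that contains $V$, and $x_{V'}$ depends continuously on $V'$. Their attractors thus form a connected set covered by $T$ balls of radius $\varepsilon'$. Its diameter is at most $2T\varepsilon'=\varepsilon$, and the method outputs any of its points.
\end{proof}

\begin{example}[The squared distance as surrogate]
Suppose it is known that $V(y)=\frac12\|y-x_V\|^2$. The proof above then applies with $\cU$ restricted to linear functions, and $D$ may be replaced by $n$. Thus $O(n\log(2n/(\gamma\varepsilon)))$ queries suffice.
$\diamondsuit$\end{example}

\section{An Unknown Surrogate Forces Many Queries}\label{sec:lower}
All the lower bounds in this section use one mechanism. The surrogate contains a random matrix $\Theta$, which determines a narrow valley $x=\Theta\varphi(u)$. Off the valley, the oracle only points toward the valley. On the valley, it leads the variable $u$ through $M$ stages, which we call the ticks of a clock. If the vectors $\varphi(u)$ at these ticks are sufficiently independent, then reaching the last tick amounts to learning all of $\Theta$. Until then, the oracle need not say on which side of the origin the attractor lies.

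Split the coordinates of $y$ into a scalar $y_0$ and blocks $y_1,\dots,y_{L+1}$, where $y_{L+1}\in\R^q$. Any remaining coordinates play no part. Given scales $\eta_l>0$, put $u_l=y_l/\eta_l$, $u=(u_1,\dots,u_L)$ and $x=u_{L+1}$.

\begin{defn}[Clocks and ideal runs]\label{def:clock}
A \emph{clock} with $M$ ticks consists of:
\begin{itemize}
\item a fixed map $u\mapsto\varphi(u)\in\R^M$;
\item a random secret, and functions $\cD_1,\dots,\cD_M$ of it, each of which determines the earlier ones (we say that $\cD_t$ is \emph{disclosed} at tick $t$);
\item nonempty, closed, convex sets $K_{t,l}$, for $t\leq M$ and $l\leq L$, where $K_{t,l}$ lies in the space of $u_l$ and depends only on $\cD_t$ and $u_1,\dots,u_{l-1}$.
\end{itemize}
Independently of the secret and of each other, draw a uniform sign $\sigma\in\{\pm1\}$ and a matrix $\Theta$ uniform on $\{\Theta\in\R^{q\times M}:\|\Theta\|\leq1/10\}$. Fix a tolerance $\delta>0$.

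The \emph{ideal run} of a method starts at tick $t=1$. A query $y$, with residual $r=x-\Theta\varphi(u)$, is \emph{examined} by the following rules.
\begin{itemize}
\item R1: If $\|r\|>\delta$, draw $\omega$ uniformly from $\{\omega\in\{\pm1\}^q:\omega^Tr\geq\|r\|/2\}$. Answer with $\omega/\sqrt q$ in block $L+1$, and zero elsewhere.
\item R2: Otherwise, if $\dist(u_l,K_{t,l})>\delta$ for some $l\leq L$, take the least such $l$. Answer with the unit vector along $u_l-\Proj_{K_{t,l}}(u_l)$ in block $l$, and zero elsewhere.
\item R3: Otherwise tick $t$ ends, and we record $(u^{(t)},x^{(t)})=(u,x)$. If $t<M$, the same query is examined at tick $t+1$. If $t=M$, the run \emph{halts}.
\end{itemize}
$\diamondsuit$\end{defn}

A run with at most $T$ queries has at most $T+M$ examinations, and it does not involve $\sigma$. Up to the end of tick $t$, it depends on the secret only through $\cD_t$. We use this last fact in every construction.

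The next two lemmas turn a clock into a lower bound, and build a surrogate for which the rules give legitimate answers.

\begin{lemma}[The cost of reaching the last tick]\label{lem:count}
Let $\beta\geq1$, $\lambda>0$ and $\tau$ satisfy
\begin{equation}\label{eq:tau}
320\,\beta\delta\lambda^{-1}\sqrt{1+M/q}\leq\tau\leq2^{-24},
\end{equation}
and let $T=\lfloor\frac15qM\log(1/\tau)\rfloor$. Let $V\in\cV_{n,d}$ be a function of $\sigma$, $\Theta$ and the secret, such that the coordinate $y_0$ of $x_V$ equals $\sigma/4$. Suppose that for every method with at most $T$ queries, each of the following holds with probability at least $15/16$:
\begin{itemize}
\item P1: every answer in the ideal run belongs to $\Psi_V(y)$, where $y$ is the query;
\item P2: if the ideal run halts, then there is an $M\times M$ matrix $\Phi$ with $|\det\Phi|\geq\lambda^M$ whose $t$-th column is within $\beta\delta$ of $\varphi(u^{(t)})$, for every $t$.
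\end{itemize}
Then $N(n,d,\gamma,\frac1{10})\geq\frac15qM\log(1/\tau)$.
\end{lemma}
\begin{proof}
Consider a method with at most $T$ queries. We first bound the probability of the event $E$ that the ideal run halts and a matrix $\Phi$ as in P2 exists.

Fix the secret and the method's coins. For each examination, write down the letter $\omega$ if R1 applies, and the letter $*$ otherwise. The resulting word determines the whole run. By Lemma \ref{lem:signs}, given $\Theta$, a word with $i$ letters other than $*$ has probability at most $(11\cdot2^{-q})^i$. These bounds sum to $12^j$ over all words of length $j$, and to at most $12^{T+M+1}$ over all possible lengths.

Fix a word for which $E$ holds, and a corresponding $\Phi$. This word can occur only if $\|x^{(t)}-\Theta\varphi(u^{(t)})\|\leq\delta$ for all $t$. Then the $t$-th column of $\Theta\Phi$ is within $2\beta\delta$ of $x^{(t)}$. The map $\Theta\mapsto\Theta\Phi$ multiplies volumes by $|\det\Phi|^q$. By Lemma \ref{lem:volumes}, the set of such $\Theta$ has probability at most
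\begin{equation*}
\Big(\frac{10\beta\delta}{\lambda\sqrt q}\Big)^{qM}\big(32\sqrt{q+M}\big)^{qM}\leq\tau^{qM}.
\end{equation*}
Since $12^T\leq\tau^{-qM/2}$ and $12^{M+1}\leq144^{qM}$, we get $\Pr(E)\leq(144\sqrt\tau)^{qM}\leq1/16$.

Now let the oracle follow R1--R3 until they halt or prescribe an answer outside $\Psi_V(y)$. From then on it returns $\del V(y)/\|\del V(y)\|$, or $0$ at $x_V$. For each value of $\sigma$, $\Theta$ and the secret, this is an oracle for $V$. With probability at least $13/16$, its run coincides with an ideal run that does not halt. The output of such an ideal run does not depend on $\sigma$, and its coordinate $y_0$ is within $1/10$ of $\sigma/4$ for at most one value of $\sigma$. The average probability of success is thus at most $3/16+1/2<3/4$. Hence $N\geq T+1$.
\end{proof}

\begin{lemma}[Realizing a cascade by one surrogate]\label{lem:cascade}
Let $\delta\leq1$, and let the entries of $\varphi$ be monomials of degree at most $d-1$. For $l\leq L$, let $F_l$ be a polynomial map of degree at most $d-1$ in $u_1,\dots,u_{l-1}$, with values in the space of $u_l$. Suppose that $|F_l|_*\leq B$ and $qM\leq B$. Put $F_{L+1}=\Theta\varphi$,
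\begin{equation*}
A=4d^2(L+1)B,\qquad\eta_1=1/A,\qquad\eta_{l+1}=\delta\eta_l^d/A,
\end{equation*}
and
\begin{equation*}
V(y)=\tfrac12\|y\|^2-\tfrac14\sigma y_0-\sum_{l=1}^{L+1}\eta_l\,y_l^TF_l(u).
\end{equation*}
Then $V\in\cV_{n,d}$, and the coordinate $y_0$ of $x_V$ equals $\sigma/4$. If
\begin{equation}\label{eq:margin}
\gamma\leq\delta\eta_{L+1}/(4\sqrt n),
\end{equation}
then $\Psi_V(y)$ contains every answer given by R1, and every answer given by R2 in a block $l$ for which $F_l(u)\in K_{t,l}$.
\end{lemma}
\begin{proof}
Let $P_l(y)=\eta_ly_l^TF_l(u)$, a polynomial in $y$ of degree at most $d$. The scales are decreasing and less than one, and $|F_{L+1}|_*\leq qM$. Hence
\begin{equation*}
|P_1|_*\leq B/A,\qquad|P_{l+1}|_*\leq\eta_{l+1}B\eta_l^{-(d-1)}=\delta\eta_lB/A.
\end{equation*}
Thus $\sum_l|P_l|_*\leq1/(4d^2)$, which gives $V\in\cV_{n,d}$. Also $\partial V/\partial y_0=y_0-\sigma/4$.

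The gradient of $V$ in block $l$ differs from $\eta_l(u_l-F_l(u))$ by at most $d\sum_{k>l}|P_k|_*\leq\delta\eta_l/4$. In block $L+1$ it equals $\eta_{L+1}r$. An answer $s$ given by R1 therefore has $\del V(y)^Ts\geq\eta_{L+1}\delta/(2\sqrt q)\geq2\gamma$. An answer given by R2 has inner product greater than $\delta$ with $u_l-F_l(u)$ when $F_l(u)\in K_{t,l}$, by convexity of $K_{t,l}$. In that case $\del V(y)^Ts\geq\frac34\delta\eta_l\geq2\gamma$.
\end{proof}

\subsection{Three Clocks That Satisfy Lemma \ref{lem:count}}
The first clock discloses one coordinate of a random point at each tick. For this clock we write down the surrogate directly, because the scales of Lemma \ref{lem:cascade} would lose powers of $n$ in the margin.

\begin{theorem}[$V$ is quadratic]\label{thm:quad}
For $n\geq3$,
\begin{equation*}
N(n,2,\gamma,\tfrac1{10})\geq
\begin{cases}
c\,\gamma^{-2},&1/n\leq\gamma\leq1,\\
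c\,n^2\log\frac{2}{n\gamma},&0<\gamma\leq1/n.
\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
If $\gamma>2^{-49}$, the claim follows from $N\geq1$. Otherwise let
\begin{equation*}
p=\min\{\lfloor(n-1)/2\rfloor,\ \lfloor2^{-49}/\gamma\rfloor\}\geq1.
\end{equation*}
Take $L=1$, $\eta_1=\eta_2=1$, $u,x\in\R^p$, $\varphi(u)=u$, $q=M=p$ and $\delta=4\sqrt p\,\gamma$. The secret is $\xi$, uniform on $[-1,1]^p$, and we put $\zeta=\xi/(10\sqrt p)$. Let $\cD_t=(\xi_1,\dots,\xi_t)$, and let $K_{t,1}$ be the set of vectors that agree with $\zeta$ in the first $t$ coordinates. Define
\begin{equation*}
V(y)=\tfrac12\|y\|^2-\tfrac14\sigma y_0-\zeta^Tu-x^T\Theta u+\tfrac12\|\Theta u\|^2.
\end{equation*}
Then $\|\del^2V-I\|\leq0.11$ and $\|\del V(0)\|\leq0.35$, so $V\in\cV_{n,2}$. Moreover $\partial V/\partial y_0=y_0-\sigma/4$, $\del_xV=r$ and $\del_uV=u-\zeta-\Theta^Tr$.

An answer given by R1 has $\del V^Ts\geq\delta/(2\sqrt p)=2\gamma$. An answer given by R2 has $\del V^Ts\geq\delta-\delta/10\geq2\gamma$, because $\zeta\in K_{t,1}$ and $\|r\|\leq\delta$. Thus P1 always holds.

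For P2, let $\bar u_t$ be the projection of $u^{(t)}$ onto $K_{t,1}$, or the projection of $0$ if tick $t$ never ends. Let $\Phi$ have columns $\bar u_1,\dots,\bar u_p$. Let $\Delta_t$ be the leading $t\times t$ minor of $10\sqrt p\,\Phi$, with $\Delta_0=1$. The last column of this minor is $(\xi_1,\dots,\xi_t)^T$, and its other columns do not depend on $\xi_t,\dots,\xi_p$. Therefore, almost surely, $\Delta_t/\Delta_{t-1}=\xi_t+a_t$, where $\xi_t$ is independent of $(a_t,\Delta_1,\dots,\Delta_{t-1})$.

For every real $a$ we have $\frac12\int_{-1}^1|v+a|^{-1/2}dv\leq2$. Hence $\mathbb E|\Delta_p|^{-1/2}\leq2^p$, and $\Pr(|\Delta_p|<2^{-10p})\leq16^{-p}$. So P2 holds with probability at least $15/16$, for $\beta=1$ and $\lambda=2^{-10}/(10\sqrt p)$.

Condition \eqref{eq:tau} holds with $\tau=2^{25}p\gamma$, and Lemma \ref{lem:count} gives $N\geq\frac15p^2\log(1/\tau)$. The theorem follows from $p\geq2^{-50}\min\{n,1/\gamma\}$ and $\tau\leq\min\{2^{-24},2^{25}n\gamma\}$.
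\end{proof}

The second clock discloses one more digit of every coordinate at each tick. It can make the vectors of all monomials independent, but it needs very high precision.

\begin{theorem}[The margin is very small]\label{thm:small}
If $n\geq3$, $2\leq d\leq n$ and $\log(1/\gamma)\geq Cd^2D\log D$, then
\begin{equation*}
N(n,d,\gamma,\tfrac1{10})\geq cD\log(1/\gamma).
\end{equation*}
\end{theorem}
\begin{proof}
Take $L=1$, $q=\lceil n/(2d)\rceil$ and $u\in\R^p$, where $p=n-1-q\geq1$. Let $\varphi$ list all $M=\binom{p+d-1}{d-1}$ monomials of degree at most $d-1$. Since $d(q+1)\leq5n/2$ and $p+1\geq n/2$,
\begin{equation}\label{eq:qM}
D=\frac{n+d}{d}\,M\prod_{i=1}^{d-1}\frac{n+i}{p+i}\leq4qM\exp\Big(\frac{d(q+1)}{p+1}\Big)\leq4e^5qM.
\end{equation}

Put $\theta=(64pM)^{-d}$, $H=\lceil4pd^2/\theta\rceil$ and $\delta=\gamma^{1/3}$. The secret $\zeta$ is uniform on $Q_0=[0,1]^p$. At tick $t$ we disclose the closed cube $Q_t$ of the grid of side $H^{-t}$ that contains $\zeta$, and set $K_{t,1}=Q_t$.

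Apply Lemma \ref{lem:cascade} with $F_1=\zeta$ and $B=nM$. Condition \eqref{eq:margin} reads $\delta\leq A^{-(d+1)}/(4\sqrt n)$, which holds for large $C$. Since $\zeta\in Q_t$, P1 always holds.

Let $\bar u_t$ be the projection of $u^{(t)}$ onto $Q_t$, or the projection of $0$ if tick $t$ never ends. Let $\Phi$ have columns $\varphi(\bar u_t)$. As $\delta\leq1/d$, each monomial has gradient norm at most $3d$ within distance $\delta$ of $Q_0$. We may therefore take $\beta=3dM$.

Fix $t\leq M$, and condition on $Q_{t-1}$ and $\bar u_1,\dots,\bar u_{t-1}$. Then $\zeta$ is uniform on $Q_{t-1}$. Choose a unit vector $a$ orthogonal to the first $t-1$ columns of $\Phi$, and let $f=a^T\varphi$ and $S=\sup_{Q_{t-1}}|f|$. We use Lemma \ref{lem:poly} to bound first $S$ and then $|f(\bar u_t)|$ from below.

Some coefficient of $f$ has modulus at least $M^{-1/2}$, so repeated use of Markov's inequality gives $\sup_{Q_0}|f|\geq(2d^2)^{-d}M^{-1/2}$. The cube $Q_{t-1}$ is the image of $Q_0$ under a homothety with center in $Q_0$ and ratio at least $H^{-M}$. Apply the Remez inequality on the segment from that center to a maximizer of $|f|$ over $Q_0$. This gives
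\begin{equation*}
S\geq(8d^2H^M)^{-d}M^{-1/2}.
\end{equation*}
By the Remez inequality on $Q_{t-1}$, the event $|f(\zeta)|\leq\theta S$ has probability at most $4p\theta^{1/d}=1/(16M)$. By Markov's inequality, $f$ varies by at most $2pd^2S/H\leq\theta S/2$ on $Q_t$. Outside that event, the distance from column $t$ to the span of the earlier columns is therefore at least
\begin{equation*}
|f(\bar u_t)|\geq\lambda:=\tfrac12\theta(8d^2H^M)^{-d}M^{-1/2}.
\end{equation*}
A union bound over $t$ shows that P2 holds with probability at least $15/16$.

Since $\log(1/\lambda)=O(d^2D\log D)$, condition \eqref{eq:tau} holds with $\tau=\sqrt\delta$ when $C$ is large. Lemma \ref{lem:count} and \eqref{eq:qM} complete the proof.
\end{proof}

When $\gamma$ is only polynomially small, there are too few digits for the second clock. The third clock is instead a counter with a bounded number of places. A place advances when a random key is disclosed. The keys of each place depend on the values of all earlier places, so the same coordinates can be used many times.

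\begin{theorem}[The margin is polynomially small]\label{thm:poly}
For every $d\geq2$ there are $c_d,C_d>0$ such that, for $n\geq3$ and $\gamma\leq n^{-C_d}$,
\begin{equation*}
N(n,d,\gamma,\tfrac1{10})\geq c_d\,n^d\log(1/\gamma).
\end{equation*}
\end{theorem}
\begin{proof}
For $\gamma\leq n^{-2}$, Theorem \ref{thm:quad} gives $N\geq cn^2\log(1/\gamma)$. This settles the case $d=2$, and the case in which $n$ is bounded in terms of $d$. So let $d\geq3$, and let $n$ be large in terms of $d$. By Theorem \ref{thm:small}, we may also assume that
\begin{equation}\label{eq:notTiny}
\log(1/\gamma)\leq Cd^2D\log D.
\end{equation}

\emph{Ticks and keys.} Put
\begin{equation*}
m=\lfloor(n/(42d))^{1/7}\rfloor,\qquad p=m^7,\qquad h=7(d-1),\qquad\rho_k=(10d)^k/m.
\end{equation*}
For large $n$ we have $2d\rho_h\leq1/2$. The ticks are the words $a=a_1\cdots a_h\in[m]^h$, in lexicographic order. Thus $M=p^{d-1}\geq c_dn^{d-1}$.

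The secret consists of independent \emph{keys} $\kappa_b$, uniform on $\{\pm p^{-1/2}\}^p$, one for each word $b$ over $[m]$ of length between $1$ and $h$. There are at most $2M$ keys. At tick $a$, the disclosed keys of length $k$ are those with $b\leq a_1\cdots a_k$ lexicographically. For convenience, we set $\kappa_{b(m+1)}=0$ and regard it as undisclosed.

\emph{Blocks.} Write each $k\in[h]$ as $k=7g+i$, with $0\leq g\leq d-2$ and $1\leq i\leq7$. To $k$ we assign three blocks: $z_k\in\R^p$, and $w_k,v_k$, whose entries are indexed by words of length $i$. The $L=3h$ blocks are ordered as $u=(z_1,w_1,v_1,z_2,\dots,v_h)$. They use at most $21(d-1)p\leq n/2-1$ coordinates, so we may give $x$ dimension $q\geq n/2$. Let
\begin{equation*}
\varphi(u)=v_7\otimes v_{14}\otimes\cdots\otimes v_h\in\R^M.
\end{equation*}
Its entries are monomials of degree $d-1$. At tick $a$, the clock will hold $v_k$ near the basis vector $e^k$ indexed by $a_{7g+1}\cdots a_k$.

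For a given $k$, let $\psi=v_7\otimes\cdots\otimes v_{7g}$, with $\psi=1$ if $g=0$. Let $\chi=v_{k-1}$ if $i>1$, and $\chi=1$ if $i=1$. Split each word $b$ of length $k-1$ as $b=b'b''$, where $b'$ has length $7g$, and put $f_b=\psi_{b'}\chi_{b''}$. Write $(\chi\circ w)_{b''j}=\chi_{b''}w_{b''j}$. The maps of Lemma \ref{lem:cascade} for the blocks $z_k,w_k,v_k$ are
\begin{align*}
F^z&=\sum_bf_b\sum_{j=1}^m\kappa_{bj},\\
F^w_{b''j}&=\sum_{b'}\psi_{b'}\,z_k^T\big(\kappa_{b'b''j}-\kappa_{b'b''(j+1)}\big),\\
F^v&=\chi\circ w_k.
\end{align*}
Each depends only on earlier blocks. Their degrees are at most $g+1$, $g+1$ and $2$, hence at most $d-1$. We may take $B=2nM$. The sets for these blocks at tick $a$ are
\begin{align*}
K^z&=\{z:\ \|z\|\leq2m,\ \ |z^T\kappa_{bj}-f_b|\leq2m^{-2}\text{ for every disclosed }\kappa_{bj}\text{ of length }k\},\\
K^w&=\{w:\ \|\chi\circ w-e^k\|_1\leq\rho_k-1/m\},\\
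K^v&=\{\chi\circ w_k\},
\end{align*}
where an empty set is replaced by the whole space. They depend only on disclosed keys and earlier blocks. We say that a block \emph{passes} if it is within $\delta$ of its set.

\emph{Scales.} Let $\nu=2(d+1)^L+2$ and $\delta=\gamma^{1/\nu}$. By taking $C_d$ large, we can make $\delta$ smaller than any fixed negative power of $n$. In particular, we may assume that $\delta\leq1/A$, $\delta\leq1/(4\sqrt n)$ and $3\sqrt p\,\delta\leq1/m$, and that \eqref{eq:tau} holds with $\beta=1$, $\lambda=1/2$ and $\tau=\sqrt\delta$. By induction $\eta_l\geq\delta^{2(d+1)^{l-1}}$, so \eqref{eq:margin} holds. It remains to verify P1 and P2.

\emph{Verification of P2.} We claim that if all blocks up to and including $v_k$ pass, then
\begin{equation}\label{eq:onehot}
\|v_k-e^k\|_1\leq\rho_k.
\end{equation}
By induction, the entries of $\chi$ have modulus at most $2$, and its entry indexed by $a_{7g+1}\cdots a_{k-1}$ is nonzero. So the set displayed as $K^w$ is nonempty. The tolerances for $w_k$ and $v_k$ add at most $2\sqrt p\,\delta+\sqrt p\,\delta\leq1/m$ to its radius, which proves \eqref{eq:onehot}.

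Consider a tensor product of at most $d-1$ vectors, each within $\rho\leq1/d$ of a basis vector in the $\ell_1$ norm. It is within $(1+\rho)^{d-1}-1\leq2d\rho$ of the product of those basis vectors. So when tick $a$ ends, $\varphi(u)$ is within $1/2$ of the basis vector indexed by $a$, in the $\ell_1$ norm. If the run halts, the matrix $\Phi$ with these columns satisfies $\|\Phi-I\|_{1\to1}\leq1/2$. Its eigenvalues have modulus at least $1/2$, so $|\det\Phi|\geq2^{-M}$. Thus P2 always holds.

\emph{Verification of P1.} Consider the event that
\begin{itemize}
\item keys with distinct indices have inner product at most $m^{-3}$ in modulus, and
\item at every examination, every undisclosed key $\kappa$ of any length $k$ satisfies $|z_k^T\kappa|\leq m^{-3}\|z_k\|$.
\end{itemize}
Given the history of the ideal run up to an examination, the undisclosed keys are still uniform. By Lemma \ref{lem:signs}, each of these inequalities fails with probability at most $2e^{-m/2}$. The event therefore fails with probability at most $8M(T+M)e^{-m/2}$. By \eqref{eq:notTiny}, $T$ is at most a fixed power of $n$, so this probability is at most $1/16$ for large $n$.

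Assume the event. Rule R2 selects the first block that does not pass. By Lemma \ref{lem:cascade}, it thus suffices to show that each of $F^z,F^w,F^v$ lies in its set whenever all earlier blocks pass. For $F^v$ this is immediate. For the other two, let $e_*$ be the basis vector indexed by $b_*=a_1\cdots a_{k-1}$. By \eqref{eq:onehot},
\begin{equation*}
\|f-e_*\|_1\leq2d\rho_{k-1}\leq\tfrac12,\qquad\|f\|_1\leq\tfrac32.
\end{equation*}
It follows that $\|F^z\|\leq\frac32m$, and that $|\kappa_{bj}^TF^z-f_b|\leq\frac32m^{-2}$ for all $b$ and $j\in[m]$. Hence $F^z\in K^z$.

Suppose that $z_k$ also passes. Then $\|z_k\|\leq3m$. The number $z_k^T\kappa_{bj}$ is within $3m^{-2}$ of $f_b$ if $\kappa_{bj}$ is disclosed, and within $3m^{-2}$ of $0$ otherwise. Make these substitutions in
\begin{equation*}
(\chi\circ F^w)_{b''j}=\sum_{b'}f_{b'b''}\,z_k^T\big(\kappa_{b'b''j}-\kappa_{b'b''(j+1)}\big).
\end{equation*}
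This changes the vector by at most $\|f\|_1\cdot m\cdot6m^{-2}\leq9/m$ in the $\ell_1$ norm. After the substitution, a word $b<b_*$ contributes $f_b^2$ to the entry $b''m$ and nothing elsewhere. The word $b_*$ contributes $f_{b_*}^2e^k$, and later words contribute nothing. Therefore
\begin{align*}
\|\chi\circ F^w-e^k\|_1&\leq|f_{b_*}^2-1|+\sum_{b\neq b_*}f_b^2+\frac9m\leq3\|f-e_*\|_1+\frac9m\\
&\leq6d\rho_{k-1}+\frac9m\leq\rho_k-\frac1m,
\end{align*}
where the last step uses $10/m\leq4d\rho_{k-1}$. Hence $F^w\in K^w$, and P1 holds on the event.

Lemma \ref{lem:count} now gives $N\geq qM\log(1/\gamma)/(10\nu)\geq c_dn^d\log(1/\gamma)$.
\end{proof}

\section{The Upper and Lower Bounds Match}\label{sec:match}
We now collect the results announced in the introduction.

\begin{theorem}\label{thm:main}
Let $n\geq3$ and $0<\varepsilon\leq1/10$.
\begin{enumerate}
\item If $1/n\leq\gamma\leq1$, then $N(n,2,\gamma,\frac1{10})=\Theta(\gamma^{-2})$. The iteration \eqref{eq:iter}, with the gains of Example \ref{ex:plain}, attains this order.
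\item If $d\geq2$ and $\gamma\leq n^{-C_d}$, then $N(n,d,\gamma,\varepsilon)=\Theta\big(n^d\log\frac1\gamma+n\log\frac1\varepsilon\big)$, with constants depending only on $d$.
\item If $2\leq d\leq n$ and $\log(1/\gamma)\geq Cd^2D\log D$, then $N(n,d,\gamma,\varepsilon)=\Theta\big(D\log\frac1\gamma+n\log\frac1\varepsilon\big)$, with absolute constants.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from \eqref{eq:plain} and Theorem \ref{thm:quad}. In the other two parts we may assume that $\gamma\leq n^{-2}$, and the upper bounds follow from Theorem \ref{thm:upper}. In view of Theorems \ref{thm:small} and \ref{thm:poly}, it remains to show that $N\geq cn\log(1/\varepsilon)$. This is a standard counting argument.

Let $V(y)=\frac12\|y-\zeta\|^2$, with $\zeta$ uniform on the ball of radius $1/2$. Answer each query with $\omega/\sqrt n$, where $\omega$ is uniform among the sign vectors with $\omega^T(y-\zeta)\geq\|y-\zeta\|/2$. This is an oracle for $V$, since $\gamma\leq1/(2\sqrt n)$. Fix the coins of a method with $T$ queries. By Lemma \ref{lem:signs}, each of the $2^{nT}$ answer sequences has probability at most $(11\cdot2^{-n})^T$ given $\zeta$. Each sequence determines an output, which is correct for a set of $\zeta$ of probability at most $(2\varepsilon)^n$. Success therefore requires $11^T(2\varepsilon)^n\geq3/4$, and so $T\geq\frac15n\log(1/\varepsilon)$.
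\end{proof}

\begin{rem}[A restriction on the margin is necessary]
By \eqref{eq:plain}, the second part is false for any $C_d\leq d/2$. Our proof gives a much larger exponent when $d\geq3$, and we have not determined the best one. For $d=2$, Theorem \ref{thm:quad} gives the order $n^2\log(1/\gamma)$ at accuracy $1/10$ as soon as $\gamma\leq n^{-a}$, for any fixed $a>1$.
$\diamondsuit$\end{rem}

\section{Conclusions}
A pseudogradient property lets one analyze an iteration through a surrogate that the iteration never sees. We have measured what it costs not to see it. For quadratic surrogates, margins of at least $1/n$ and accuracy $1/10$, the plain iteration is already optimal up to a constant factor. For surrogates of fixed degree $d$ and margins below $n^{-C_d}$, a logarithmic dependence on the margin can be achieved, but its coefficient must have order $n^d$.

These bounds count queries, not arithmetic, and they allow arbitrary admissible directions. They do not address directions that are exact gradients of some objective. It also remains open whether, for $d\geq3$ and constant accuracy, the plain iteration is optimal down to margins of order $n^{-d/2}$.

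\appendix
\section{Technical Lemmata}
\renewcommand{\thelemma}{A.\arabic{lemma}}
The following facts are classical, or are immediate consequences of classical inequalities.

\begin{lemma}[Gr\"unbaum \cite{Gr}]\label{lem:grun}
A hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ of its volume on each side.
\end{lemma}

\begin{lemma}[Random signs]\label{lem:signs}
Let $\omega$ be uniform on $\{\pm1\}^q$ and let $r\in\R^q$. Then $\Pr(\omega^Tr\geq\|r\|/2)\geq1/11$, and $\Pr(|\omega^Tr|>a\|r\|)\leq2e^{-a^2/2}$ for every $a>0$.
\end{lemma}
\begin{proof}
The second bound is Hoeffding's inequality. For the first, assume that $\|r\|=1$. Then $\mathbb E(\omega^Tr)^2=1$ and $\mathbb E(\omega^Tr)^4\leq3$. The Paley--Zygmund inequality gives $\Pr(|\omega^Tr|\geq1/2)\geq3/16$. By symmetry, the one-sided probability is at least $3/32>1/11$.
\end{proof}

\begin{lemma}[Two volumes]\label{lem:volumes}
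A ball of radius $\rho$ in $\R^q$ has volume at most $(5\rho/\sqrt q)^q$. The set $\{\Theta\in\R^{q\times M}:\|\Theta\|\leq1/10\}$ has volume at least $(32\sqrt{q+M})^{-qM}$.
\end{lemma}
\begin{proof}
The unit ball has volume at most $(2\pi e/q)^{q/2}$, which gives the first claim. A $q\times M$ matrix $G$ with independent standard normal entries satisfies $\mathbb E\|G\|\leq\sqrt q+\sqrt M$ \cite{DS}. Hence $G/(40\sqrt{q+M})$ lies in the second set with probability at least $1/2$. Its density is at most $(16\sqrt{q+M})^{qM}$, and the second claim follows.
\end{proof}

\begin{lemma}[Polynomial inequalities]\label{lem:poly}
Let $f$ be a polynomial of degree at most $d$ on $\R^p$.
\begin{enumerate}
\item (Markov; see \cite{BE}.) On an axis-parallel cube $Q$ of side $\rho$, $\sup_Q|\partial_if|\leq(2d^2/\rho)\sup_Q|f|$ for each $i$.
\item (Remez, in the form of Brudnyi and Ganzburg \cite{BG}.) If $Q\subset\R^p$ is a convex body and $E\subseteq Q$ has positive measure, then $\sup_Q|f|\leq(4p\vol Q/\vol E)^d\sup_E|f|$.
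\end{enumerate}
\end{lemma}

\end{document}
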